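# How many splits does threshold sampling find?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The column generation heuristic of Firat et al. for classification trees collects candidate splits by running CART on random subsamples until no new root split appears. This paper determines how many different splits such runs produce. For $n$ rows from a smooth population, about $n^{2/3}$ thresholds at each node lie within the sampling error of the best one. We prove that the runs concentrate on only $n^{\eta+o(1)}$ of them. The exponent $\eta<2/3$ depends only on the sampling fraction $\alpha$ and is of order $\sqrt{1-\alpha}$. We also show that two runs return the same tree of depth $k$ with probability $n^{-(2^k-1)\kappa+o(1)}$, where $\kappa=\frac23\arccos\alpha/(\pi-\arccos\alpha)$. The bootstrap behaves like $\alpha=1/2$, so two bagged trees share their root split with probability $n^{-1/3+o(1)}$.

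## 1. Introduction

A univariate classification tree compares one feature with a threshold at each internal node. With numerical features there are as many thresholds as data rows, which makes optimization models for trees very large.

Firat et al. [10] avoid this by *threshold sampling*. They run CART [4] repeatedly on a random 90% of the rows, stop when the root split has not been new for $\tau$ runs, and optimize over the most frequent splits at each node. They remark that the number of root splits found is small, even though their data sets have up to tens of thousands of rows. We ask how small it is, and why.

The known theory does not explain it. The threshold chosen by CART fluctuates on the scale $n^{-1/3}$ [2, 5], and an interval of this length contains about $n^{2/3}$ data values. Deleting a fixed share of the rows perturbs the threshold on the same scale. One would therefore guess that the runs find about $n^{2/3}$ splits.

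We show that this guess is wrong for every sampling fraction, and make three contributions. First, we identify the correct exponent $\eta$, for single nodes and for whole trees. It does not depend on the population, the node, or the number of classes. Second, we find in closed form the exponent $\kappa$ of the probability that two runs agree. Third, we show that threshold sampling makes $n^{\eta+o(1)}$ runs when $\tau$ grows slowly, and we determine the exponent up to $O(\tau^{-1/2})$ when $\tau$ is fixed. For the parameters of [10] it lies between $0.11$ and $0.18$.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 derives the results from a moment formula, which is proved in Section 5. Section 6 concludes, and the Appendix contains the Brownian calculations.

## 2. Related work

**Column generation for trees.** Work after [10] has concentrated on the formulation and on the pricing problem [11, 16, 19]. Patel et al. [16] retain threshold sampling. We know of no analysis of this step.

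**Instability of split points.** Bühlmann and Yu [5] and Banerjee and McKeague [2] established cube-root asymptotics for a split point, and our Lemma 7 is a version of their rate. The ordinary bootstrap is inconsistent for estimators of this kind [1]. Resampled cutpoints are used as stability diagnostics in [7, 17], and Buja and Stuetzle [6] relate the bootstrap to half-sampling. These works describe how far a threshold moves. They do not give the number of values it takes.

**Persistence probabilities.** Mallein and Miłoś [14] show that the probability that a Brownian motion stays above a frozen independent one has an almost sure decay exponent. They use its log-concavity and transfer their result to random walks. We use both ideas, but need the moments of this probability, which are governed by atypical walls. The second moment is the wedge probability of Spitzer [18], which also gives the dimension of Brownian cone points [9]. Reading the size of a random measure from the derivative of its moment exponent is a classical idea [12].

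## 3. Preliminaries

We now fix the data model and the notation.

The rows $(v^r,t_r)$, $r=1,\dots,n$, are independent with density $g(v,t)$ on $[0,1]^F\times T$. Here $F$ and $T$ are the finite sets of features and targets. We assume that $g$ is Lipschitz in $v$ and bounded away from zero. The tree has depth $k$ and internal nodes $N_{int}$.

A *run* gives the rows random weights $w_r$, independent of the data. Under subsampling, $w$ is the indicator of a uniform subset of size $\lfloor\alpha n\rfloor$, with $0<\alpha<1$. Under the bootstrap, $w$ is multinomial and we put $\alpha=1/2$. In both cases $w$ consists of independent copies of a variable $\omega$, conditioned on having sum $\lfloor n\mathbb E\omega\rfloor$. The variable $\omega$ is Bernoulli$(\alpha)$ or Poisson$(1)$, so that $\alpha=(\mathbb E\omega)^2/\mathbb E\omega^2$.

For a box $D$ define the vectors
$$M(D)=\Big(\int_D g(v,t)\,dv\Big)_{t\in T},\qquad \hat M(D)=\frac1{n\mathbb E\omega}\Big(\sum_r w_r\mathbf 1[v^r\in D,\ t_r=t]\Big)_{t\in T}.$$
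For $z\ge0$ let $\Phi(z)=\sum_tz_t^2/\sum_tz_t$, with $\Phi(0)=0$. Since $\Phi(z)=\max_a\sum_tz_t(2a_t-|a|^2)$, the function $\Phi$ is convex and homogeneous. Its gradient is $(2a_t-|a|^2)_t$ with $a=z/\sum_tz_t$, so it is also Lipschitz.

At a node $j$ with cell $\hat C_j$, CART with the Gini index selects a split $\hat a_j=(\hat f_j,\hat\mu_j)$ that maximizes
$$\hat G_j(f,\mu)=\Phi\big(\hat M(\hat C_j\cap\{v_f\le\mu\})\big)+\Phi\big(\hat M(\hat C_j\cap\{v_f>\mu\})\big).$$
The threshold is taken to be the value of a row of positive weight in the cell. Ties are broken by a fixed rule, and an empty cell receives a dummy split. Replacing $\hat M$ by $M$ defines the population tree, with cells $C_j$, criteria $G_j$ and splits $(f_j,\mu_j)$.

**Definition 1.** The population is *regular* if, for every $j\in N_{int}$, the maximizer $(f_j,\mu_j)$ of $G_j$ on $F\times[0,1]$ is unique and $G_j(f_j,\mu)\le G_j(f_j,\mu_j)-c(\mu-\mu_j)^2$ for some $c>0$.

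We assume regularity throughout. It is the usual nondegeneracy condition for split points (compare [2]). It holds at every depth, for example, for one uniform feature and two classes with $\mathbb P(t=1\mid v)=(1+v)/3$.

> **Problem:** Size of threshold sampling.
>
> **Instance:** $n$ rows from a regular population. Independent runs are made until $\tau$ consecutive runs return a root split that was seen before.
>
> **Question:** How large are the number $N_\tau$ of runs and the set $S_j$ of distinct splits collected at node $j$?

This is the stopping rule described in the text of [10]. The pseudo-code there updates $S_j$ before testing it. Read literally, it makes exactly $\tau$ runs, as in [16]. Theorems 4 and 5 apply to either reading.

For nonempty $J\subseteq N_{int}$ write $\hat a_J=(\hat a_j)_{j\in J}$ and
$$p_J(a)=\mathbb P(\hat a_J=a\mid\text{data}).$$

The population, $k$ and $\alpha$ are fixed as $n\to\infty$, and constants may depend on them. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, and an event is negligible if its probability is. We use two facts about the weights.

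**(W1)** An event that is negligible under independent weights is negligible under $w$. Indeed, the conditioning event has probability at least $c/\sqrt n$.

**(W2)** Suppose an event depends on at most $n^{3/4}$ given weights. Then its probabilities under $w$ and under independent weights agree up to a constant factor and a negligible term. Indeed, by the local limit theorem the likelihood ratio is bounded above. It is also bounded below when the sum of these weights is within $\sqrt n$ of its mean, and this fails with negligible probability.

## 4. Counting the sampled splits

In Section 4.1 we define the exponents and state the moment formula. In Sections 4.2 and 4.3 we deduce the main results.

### 4.1. The exponents

Put $\rho=\sqrt\alpha$ and $\sigma=\sqrt{1-\alpha}$. Let $Y$ be a three-dimensional Bessel process started at $0$. Let $Z=\rho Y+\sigma B''$, where $B''$ is an independent Brownian motion. Define
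$$\beta=\mathbb E\Big[\mathbb E\big(Y_1^{-1}\mid Z_t,\ t\le1\big)^2\Big],\qquad \eta=\frac23(1-\alpha\beta),\qquad \kappa=\frac23\cdot\frac{\arccos\alpha}{\pi-\arccos\alpha}.$$

Next, let $B,B'$ be independent Brownian motions, which will represent the data and the resampling noise. Put $X=\rho B+\sigma B'$ and
$$Q_H=\mathbb P(X_t\ge-1\text{ for all }t\le H\mid B).$$
Suppose $\varphi(0)=0$ and $\int\varphi'^2\le C$. The Cameron–Martin formula for $B'$ and Hölder's inequality give, for every set $A$ of paths and $0<\varepsilon<1$,
$$\mathbb P(X+\varphi\in A\mid B)\le C_\varepsilon\,\mathbb P(X\in A\mid B)^{1-\varepsilon}.\tag{1}$$

**Proposition 2.** *There is a continuous concave function $\gamma$ on $(0,\infty)$ with $\mathbb EQ_H^\lambda=H^{-\gamma(\lambda)+o(1)}$ as $H\to\infty$. The function $\zeta(s)=\frac23(2\gamma(1+s)-1)$ satisfies*
$$\zeta(1)=\kappa,\qquad \eta s-Cs^2\le\zeta(s)\le\eta s\quad(-1<s\le1).$$
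*Moreover,*
$$\kappa\le\eta\le\tfrac23\min\Big\{1-\tfrac{2\alpha}\pi,\ 1-\alpha+\sqrt{\pi\alpha(1-\alpha)/2}\Big\}.$$

The proof is in the Appendix. In particular, $0<\eta<2/3$ and $\eta$ is of order $\sqrt{1-\alpha}$. Table 1 gives two cases. Its last column is a numerical evaluation of the sharper bound (8).

*Table 1: Values of the exponents.*

| Resampling | $\kappa$ | Upper bound on $\eta$ |
|---|---|---|
| 90% subsamples | $0.111\ldots$ | $0.18$ |
| Bootstrap or half-samples | $1/3$ | $0.44$ |

Call $J$ *rooted* if it contains all ancestors of its nodes. The next statement is proved in Section 5.

**Proposition 3.** *For every $J$ and every fixed $s>-1$,*
$$\mathbb E\sum_ap_J(a)^{1+s}\le n^{-|J|\zeta(s)+o(1)}.$$
*Equality holds if $J$ is rooted.*

### 4.2. Typical and repeated splits

**Theorem 4.** *For every $J$ and $\varepsilon>0$ there is $c>0$ such that, for large $n$,*
$$\mathbb P\Big(n^{-|J|\eta-\varepsilon}\le p_J(\hat a_J)\le n^{-|J|\eta+\varepsilon}\Big)\ge1-n^{-c}.$$
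*Consequently, for any fixed level in $(0,1)$, the smallest set whose $p_J$-mass reaches that level has size $n^{|J|\eta+o(1)}$, in probability.*

*Proof.* For $s>0$, Markov's inequality shows that the upper bound fails with probability at most $n^{s(|J|\eta-\varepsilon)}\mathbb E\sum p_J^{1+s}$. Likewise, the lower bound fails with probability at most $n^{-s(|J|\eta+\varepsilon)}\mathbb E\sum p_J^{1-s}$. By Propositions 2 and 3, both quantities are at most $n^{-s\varepsilon+O(s^2)+o(1)}$. Take $s$ small.

The values $a$ that satisfy both bounds therefore have mass $1-o(1)$, in probability. There are at most $n^{|J|\eta+\varepsilon}$ of them. Any set of $q$ values has mass at most $qn^{-|J|\eta+\varepsilon}+o(1)$. ∎

Thus the runs concentrate on $n^{\eta+o(1)}$ splits at each node, and on $n^{(2^k-1)\eta+o(1)}$ trees.

**Theorem 5.** *Two independent runs on the same data choose the same splits on $J$ with probability at most $n^{-|J|\kappa+o(1)}$, with equality if $J$ is rooted. In particular, two bootstrap runs agree at the root with probability $n^{-1/3+o(1)}$, and at all nodes with probability $n^{-(2^k-1)/3+o(1)}$.*

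*Proof.* The probability, taken over the data and both runs, is $\mathbb E\sum p_J^2$. Apply Proposition 3 with $s=1$. ∎

### 4.3. The stopping rule

Let $\eta_\tau=\max_{0\le s\le1}\tau\zeta(s)/(1+\tau s)$. The choices $s=1$ and $s=\tau^{-1/2}$ give
$$\eta_\tau\ge\frac{\tau}{\tau+1}\kappa,\qquad\eta_\tau\ge\eta-O(\tau^{-1/2}).$$

**Theorem 6.** *For fixed $\tau$ and every $j\in N_{int}$, with probability tending to one,*
$$n^{\eta_\tau-o(1)}\le|S_j|\le N_\tau\le n^{\eta+o(1)}.$$
*If $\tau\to\infty$ and $\tau=n^{o(1)}$, then $N_\tau$ and all $|S_j|$ equal $n^{\eta+o(1)}$, in probability.*

*Proof.* Consider an infinite sequence of runs, and let $\tau=n^{o(1)}$. Put $N=\lceil n^{\eta+2\varepsilon}\rceil$. By Theorem 4, the expected number of distinct root splits in the first $N$ runs is at most $n^{\eta+\varepsilon}+Nn^{-c}=o(N/\tau)$. If $N_\tau>N$, every block of $\tau$ of these runs contains a new root split. Hence $\mathbb P(N_\tau>N)\to0$.

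For the lower bound, fix $\tau$, $s\in(0,1]$ and $0<x<\tau\zeta(s)/(1+\tau s)$. Put $N=\lceil n^x\rceil$, and let $P_j$ be the $p_j$-mass of the splits seen at node $j$ in the first $N$ runs. Then
$$\mathbb EP_j\le\mathbb E\sum_ap_j(a)\min\{1,Np_j(a)\}\le N^s\,\mathbb E\sum_a p_j(a)^{1+s}\le n^{sx-\zeta(s)+o(1)}.$$
Choose $y$ with $x/\tau<y<\zeta(s)-sx$. With probability tending to one, $P_{root}\le n^{-y}$.

Given the data and the earlier runs, a run repeats a root split with probability equal to the mass seen so far. So the probability that some $\tau$ consecutive runs among the first $N$ all repeat, while this mass is at most $n^{-y}$, is at most $Nn^{-\tau y}\to0$. Hence $N_\tau>N$ with probability tending to one.

The expected number of repetitions at node $j$ in these runs is at most $N\,\mathbb EP_j=o(N)$. Therefore $|S_j|\ge N/2$ with probability tending to one. The last claim follows because $N_\tau$ and $S_j$ increase with $\tau$. ∎

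## 5. Reducing CART to random walks

We first locate the thresholds. We then show that each one is an approximate minimum of a random walk, and finally compare these walks with $X$. Three scales are used:
$$\delta=n^{-1/3}\log n,\qquad m=\lfloor n^{2/3}/\log^4n\rfloor,\qquad \ell=\lceil n^{2/3}\log^2n\rceil.$$

### 5.1. Locating the thresholds

Outside a negligible event, all boxes $D$ satisfy
$$|\hat M(D)-M(D)|\le C\Big(\log n\sqrt{\operatorname{vol}(D)/n}+\frac{\log^2n}n\Big).\tag{2}$$
For the polynomially many boxes with corners on the grid of mesh $1/n$, this follows from Bernstein's inequality and (W1). Any other box lies between two grid boxes whose volumes differ by $O(1/n)$. The same bound holds for unit weights.

**Lemma 7.** *There is a constant $K$ such that, outside a negligible event, $\hat f_j=f_j$ and $|\hat\mu_j-\mu_j|\le K\delta$ for all $j$. This also holds for unit weights.*

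*Proof.* Assume (2) and argue by induction from the root. By subadditivity, $G_j\ge\Phi(M(C_j))$, with equality for splits that do not cut $C_j$. So $\mu_j$ is interior to the $f_j$-range of $C_j$. The faces of $\hat C_j$ are within $O(\delta)$ of those of $C_j$, so $\hat G_j\to G_j$ uniformly. Hence $\hat f_j=f_j$ and $\hat\mu_j\to\mu_j$.

Let $y$ and $z$ be the $M$-masses of the parts of $C_j$ to the left and right of $\mu_j$. Let $\Delta(u)$ be the change in $y$ when the threshold moves to $\mu_j+u$. The criterion then changes by
$$\Psi(u)=\Phi(y+\Delta)+\Phi(z-\Delta)-\Phi(y)-\Phi(z)\le-cu^2.$$
Define $\hat y,\hat z,\hat\Delta,\hat\Psi$ in the same way from $\hat M$ and $\hat C_j$, still at the base point $\mu_j$. Put $\xi=\nabla\Phi(z)-\nabla\Phi(y)$ and $d=|\hat y-y|+|\hat z-z|=O(\delta)$. Since $\Phi$ is smooth near $y$ and $z$, for small $u$ we have
$$\hat\Psi=\Psi-\xi\cdot(\hat\Delta-\Delta)+O\big((d+|\Delta|+|\hat\Delta|)\,|\hat\Delta-\Delta|+d|\Delta|\big).\tag{3}$$

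The part of $\hat C_j\triangle C_j$ between $\mu_j$ and $\mu_j+u$ has volume $O(\delta|u|)$, because $\mu_j$ is interior. At $u=\hat\mu_j-\mu_j$ we have $\hat\Psi\ge0$, so (2) and (3) give
$$cu^2\le C\big(\delta|u|+\log n\sqrt{|u|/n}+n^{-1}\log^2n\big).$$
This forces $|u|=O(\delta)$. ∎

Let $\nu_j$ be the distribution of the target on the cross-section $C_j\cap\{v_{f_j}=\mu_j\}$. The equation $\Psi'(0)=0$ says that $\xi_t$ has mean zero when $t\sim\nu_j$. Its variance is positive. Otherwise $\xi=0$, so $y$ and $z$ would be proportional and $(f_j,\mu_j)$ would minimize $G_j$.

### 5.2. Random walk formulation

Let $C_j^+$ be $C_j$ with each inequality inherited from an ancestor relaxed by $K\delta$. Define the *slab*, *window* and *core* of node $j$ by
$$V_j=\{|v_{f_j}-\mu_j|\le(K+1)\delta\},\qquad W_j=C_j^+\cap V_j,\qquad W_j^\circ=W_j\setminus\bigcup_{i:\,f_i\ne f_j}V_i.$$
For large $n$, the core lies in $C_j$, and also in $\hat C_j$ on the event of Lemma 7. It omits an $O(\delta)$ share of each cross-section of $W_j$.

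The core meets no other window $W_i$. This is clear unless $(f_i,\mu_i)=(f_j,\mu_j)$. In that case, since thresholds are interior, neither node is an ancestor of the other and their last common ancestor uses a different feature. The slab of that ancestor contains $W_i\cap W_j$.

Using extra randomness, attach to each row in $W_j$ a target $t'$ and a weight $w'$, and put $x=\xi_{t'}$.

- For a row in the core, let $w'=w_r$. Given that it lies in the core and given its $f_j$-value, its target has a law within $O(\delta)$ of $\nu_j$. Choose $t'$ to have conditional law $\nu_j$ and to differ from $t_r$ with probability $O(\delta)$.
- For any other row, draw $t'\sim\nu_j$ and $w'\sim\omega$ afresh.

A row of $W_j$ is *exceptional* if it is outside the core or has $t'\ne t_r$.

Number the rows of $W_j$ consecutively by increasing $f_j$-value, so that $0$ is the last one with value at most $\mu_j$. Extend the sequence $(x_h,w'_h)$ to all $h\in\mathbb Z$ by fresh pairs. Define
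$$U^j_0=0,\qquad U^j_h-U^j_{h-1}=w'_hx_h.$$

Condition on which rows lie in each window and core, and on the $f_j$-values of the rows in each $W_j$. Since cores meet no other windows, all the variables $x$, over all $j$ and $h$, are then independent, with a law that depends only on $j$. Under independent weights, all the $w'$ are independent copies of $\omega$. We regard the variables $x$ as part of the data, which does not change $p_J$.

Let $I_j$ be the number of the row whose value is $\hat\mu_j$. For a large constant $C_0$ put
$$b(h)=C_0\big(\min\{|h|,m\}/\sqrt m+\log^3n\big).$$

**Lemma 8.** *Outside a negligible event, every $I_j$ is defined and is $O(n\delta)$, and*
$$U^j_h-U^j_{I_j}\ge-b(h-I_j)\tag{4}$$
*holds in each of the following cases:*

*(i) $|h-I_j|\le m$;*

*(ii) $|h|\le m$, and $|I_i|\le2m$ for every ancestor $i$ of $j$.*

*Proof.* We may assume (2), the conclusion of Lemma 7, and that all weights of rows are at most $\log n$. By (2) for unit weights:

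- the window has $O(n\delta)$ rows;
- row $h$ has its value within $O((|h|+\log^2n)/n)$ of $\mu_j$;
- on each side, more than $m$ rows of the window are farther than $K\delta$ from $\mu_j$.

Given their $f_j$-values, the rows of $W_j$ are exceptional independently, each with probability $O(\delta)$. By Chernoff's bound we may assume that any $L$ consecutive rows include $O(\delta L+\log^2n)$ exceptional ones.

(i) Define $\hat\xi$ like $\xi$, but from the $\hat M$-masses of the two children of the chosen split. Then $\hat\xi=\xi+O(\delta)$. Moving the threshold from row $I_j$ to row $h$ transfers a signed vector $\Delta'$ from the right child to the left. By convexity, the criterion increases by at least $-\hat\xi\cdot\Delta'$. Optimality therefore gives $\hat\xi\cdot\Delta'\ge0$. On the other hand,
$$(n\mathbb E\omega)\,\hat\xi\cdot\Delta'=U^j_h-U^j_{I_j}+O\big(\log n\,(\delta|h-I_j|+\log^2n)\big).$$
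Since $\delta\log n\le m^{-1/2}$, inequality (4) follows.

(ii) For $|u|\le K\delta$, let $h(u)$ be the last row with value at most $\mu_j+u$. Define $\hat\Delta_0(u)$ like $\hat\Delta(u)$, but with $C_j$ in place of $\hat C_j$. Under independent weights,
$$(n\mathbb E\omega)\,\xi\cdot\hat\Delta_0(u)-U^j_{h(u)}$$
is a sum of $n$ independent terms, one for each row, and has mean $(n\mathbb E\omega)\,\xi\cdot\Delta(u)$. Only exceptional rows contribute, so its variance is $O(n\delta^2)$. By Bernstein's inequality on a grid of values of $u$, as in (2), it is within $O(n^{1/5})$ of its mean for all $u$, outside a negligible event.

By hypothesis, the faces of $\hat C_j$ are within $O(m/n)$ of those of $C_j$. So (2) gives $d=O(m/n)$ and $\hat\Delta-\hat\Delta_0=O(m\delta/n)$. It also gives $\hat\Delta-\Delta=O(n^{-2/3}\log^2n)$. Substituting in (3),
$$(n\mathbb E\omega)\,\hat\Psi(u)=(n\mathbb E\omega)\,\Psi(u)-U^j_{h(u)}+O(m\delta).$$
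The left side is largest at row $I_j$, where $\Psi\le0$. At a row with $|h|\le m$ we have $\Psi\ge-C(m/n)^2$, since $\Psi'$ is Lipschitz and vanishes at $0$. Hence $U^j_h-U^j_{I_j}\ge-O(m\delta)\ge-\sqrt m$. This proves (4) when $|h-I_j|>m$, and case (i) covers the rest. ∎

### 5.3. Passing to Brownian motion

**Lemma 9.** *Let $x_1,x_2,\dots$ be i.i.d., bounded and centred, with positive variance. Let $U_h=\sum_{a\le h}\omega_ax_a$, where the $\omega_a$ are independent copies of $\omega$. Fix $\lambda>0$ and $0<\varepsilon_0<1/2$, and put*
$$q^-=\mathbb P\big(U_h\ge-b(h)\text{ for }1\le h\le m\mid x\big),$$
$$q^+=\mathbb P\big(U_h>b(h)\text{ for }n^{\varepsilon_0}\le h\le\ell\mid x\big).$$
*Then $\mathbb E(q^-)^\lambda\le n^{-\frac23\gamma(\lambda)+o(1)}$ and $\mathbb E(q^+)^\lambda\ge n^{-\frac23\gamma(\lambda)-o(1)}$.*

*Proof.* Rescale $x$ and $\omega$ to have second moment one, which only changes $C_0$. Then $\mathbb E\omega=\rho$ and $\operatorname{Var}\omega=\sigma^2$.

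We use the Skorokhod embedding [15]. A centred variable with all moments finite can be realized as a Brownian motion at a stopping time. This time has all moments finite, and its mean is the variance.

Embed $x_1,x_2,\dots$ successively in $B$, at times $\theta_h$. Given $B$, embed the variables $(\omega_a-\rho)x_a/\sigma$ in $B'$, at times $\theta'_h$, by rescaling one fixed embedding of $(\omega-\rho)/\sigma$. Then
$$U_h=\rho B(\theta_h)+\sigma B'(\theta'_h),$$
and conditioning on $x$ may be replaced by conditioning on $B$.

Both sequences of times have i.i.d. increments with mean one and all moments finite. Fix a small $\varepsilon>0$. By Rosenthal's inequality, outside a negligible event, $\theta_h$ and $\theta_h'$ are within $n^{\varepsilon/4}\sqrt h$ of $h$ for all $h\le\ell$. Gaussian tail bounds and Young's inequality then give, outside a negligible event,
$$|U_h-X_t|\le n^{\varepsilon/4}h^{1/4}\le n^\varepsilon+h^{1/3}\qquad(1\le h\le\ell,\ h-1\le t\le h).\tag{5}$$

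Let $\varphi(t)=C_1\big((1+t)^{2/5}-1+\min\{t,m\}/\sqrt m\big)$ with $C_1$ large. Then $\int\varphi'^2$ is bounded uniformly in $n$.

Given (5), the event defining $q^-$ implies $X+\varphi\ge-2n^\varepsilon$ on $[0,m]$. By (1) and Brownian scaling, up to a negligible term,
$$\mathbb E(q^-)^\lambda\le C\,\mathbb EQ_{m/(4n^{2\varepsilon})}^{\lambda(1-\varepsilon)}.$$
Conversely, let $\varepsilon<\varepsilon_0/3$. Given (5), the event $X\ge\varphi-1$ on $[0,\ell]$ implies the event defining $q^+$. By (1), up to a negligible term,
$$\mathbb E(q^+)^\lambda\ge c\,\mathbb EQ_\ell^{\lambda/(1-\varepsilon)}.$$
Let $\varepsilon\to0$ and use the continuity of $\gamma$. ∎

### 5.4. Proof of Proposition 3

Put $\lambda=1+s$. Let $\mathcal E$ be the conditional probability, given the data, of the negligible events in Lemmas 7 and 8. Then $\mathbb E\mathcal E^\lambda$ is negligible. Since $\hat a_J$ takes at most $(n|F|+1)^{|J|}$ values, these events can be ignored at the cost of a constant factor and a negligible term. We may thus index the values of $\hat a_J$ by vectors $i=(i_j)_{j\in J}$ of row numbers, with $|i_j|\le\ell$.

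*Upper bound.* If $I_j=i_j$ for all $j\in J$, Lemma 8(i) constrains each walk $U^j$ on both sides of $i_j$. By (W2), $p_J(i)$ is at most a constant times a product of $2|J|$ factors of type $q^-$. The left sides use $-x$ in place of $x$. The factors depend on disjoint sets of the variables $x$, so they are independent. By Lemma 9,
$$\mathbb E\sum_ip_J(i)^\lambda\le(2\ell+1)^{|J|}\,n^{-\frac43|J|\gamma(\lambda)+o(1)}=n^{-|J|\zeta(s)+o(1)}.$$

*Lower bound.* Let $J$ be rooted and let $|i_j|\le m$ for all $j\in J$. Suppose that, for every $j\in J$,
$$U^j_h-U^j_{i_j}>b(h-i_j)\quad\text{whenever }n^{\varepsilon_0}\le|h-i_j|\le\ell.$$
We claim that $|I_j-i_j|<n^{\varepsilon_0}$ for all $j\in J$, by induction from the root. If the claim holds for the ancestors of $j$, Lemma 8(ii) applies with $h=i_j$. It gives $U^j_{I_j}-U^j_{i_j}\le b(I_j-i_j)$. Since $|I_j-i_j|\le\ell$, the claim holds for $j$.

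By (W2), the sum of $p_J(i')$ over $\|i'-i\|_\infty<n^{\varepsilon_0}$ is therefore at least a constant times a product of $2|J|$ independent factors of type $q^+$. This sum has at most $L=(3n^{\varepsilon_0})^{|J|}$ terms, and each $i'$ occurs for at most $L$ vectors $i$. Raising to the power $\lambda$ and summing over $i$ gives
$$L^{1+\lambda}\,\mathbb E\sum_ip_J(i)^\lambda\ge m^{|J|}\,n^{-\frac43|J|\gamma(\lambda)-o(1)}.$$
Let $\varepsilon_0\to0$. ∎

The results are unchanged if thresholds are placed midway between consecutive sampled values, as in common implementations. Outside a negligible event, the next sampled row of the cell is among the next $\log^2n$ rows of the window. Each split is then refined into at most $\log^2n$ splits, which changes the moments by a factor $n^{o(1)}$.

## 6. Discussion and conclusion

Our aim was to explain why threshold sampling finds few splits. A threshold can be selected only if the cumulative sum of the label scores has an approximate minimum there on every scale up to $n^{2/3}$ rows. All runs share the data's contribution to this sum, so they favour the same sparse set of thresholds. Its size is $n^{\eta+o(1)}$.

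This has three consequences for the heuristic of [10].

- The sampling fraction controls the growth exponent of the candidate sets.
- A fixed number of retained splits eventually covers a vanishing share of the runs. Covering a fixed share takes $n^{\eta+o(1)}$ splits per node.
- By Lemma 7, every tree built from the candidates routes all but $O(n\delta)$ rows as the full-data CART tree does. Optimizing over the candidates therefore gains $O(n^{-1/3}\log n)$ in training accuracy. This is consistent with the smaller improvements reported in [10] for large data sets.

The results are asymptotic, and we have run no experiments. With exponents this small, constant factors will matter at practical sample sizes. Discrete features, and populations in which two splits tie, are not covered.

Two questions remain open. We do not know the exact exponent of $N_\tau$ for fixed $\tau$, which Theorem 6 places in $[\eta_\tau,\eta]$. We also do not know whether $\eta$, like $\kappa$, has a closed form.

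## Appendix. Proof of Proposition 2

### A.1. Existence of the exponent

Let $\gamma(\lambda)=\liminf_{H\to\infty}(-\log\mathbb EQ_H^\lambda)/\log H$. As a lower limit of concave functions, $\gamma$ is concave. It is finite because $\mathbb EQ_H^\lambda\ge(\mathbb EQ_H)^{\max\{1,\lambda\}}$ and $\mathbb EQ_H\asymp H^{-1/2}$. Hence it is continuous, and $\gamma(1)=1/2$.

Require $X_t\ge t/\sqrt H-1$ on $[0,H]$, and then require $X_{H+t}-X_H\ge-\sqrt H$ for $t\le HH'$. By (1) and scaling,
$$Q_{HH'}\ge c_\varepsilon\,Q_H^{1/(1-\varepsilon)}Q'_{H'},$$
where $Q'_{H'}$ is a copy of $Q_{H'}$ independent of $Q_H$. Iterating shows that the upper limit at $\lambda$ is at most $\gamma(\lambda/(1-\varepsilon))$. By continuity, the limit exists.

The moment $\mathbb EQ_H^2$ is the probability that two Brownian motions with correlation $\alpha$ both stay above $-1$. Equivalently, a planar Brownian motion stays in a wedge of opening $\theta=\pi-\arccos\alpha$ until time $H$. This has probability of order $H^{-\pi/(2\theta)}$ [8, 18]. Hence $\zeta(1)=\frac23(\pi/\theta-1)=\kappa$.

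### A.2. A variance inequality

Write $Q=Q_H$, and let $\mathbb E_\lambda$ denote expectation under the law with density proportional to $Q^\lambda$. Put $c_\alpha=2\alpha/(1-\alpha)$. We claim that
$$\operatorname{Var}_\lambda(\log Q)\le c_\alpha\,\mathbb E_\lambda\log(1/Q).\tag{6}$$

First impose $X\ge-1$ only on a finite dyadic grid. Then $Q(u)=\mathbb P(\rho u+\sigma G\in\mathcal K)$, where $u$ holds the normalized increments of $B$, the vector $G$ is standard Gaussian, and $\mathcal K$ is convex. By Prékopa's theorem, $Q$ is log-concave.

The Brascamp–Lieb inequality [3] states that $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ under any law with a log-concave density relative to the standard Gaussian. We apply it to $f=\log Q$.

We have $\nabla\log Q=(\rho/\sigma)\bar G$, where $\bar G=\mathbb E(G\mid\rho u+\sigma G\in\mathcal K)$. Jensen's inequality gives $e^{a\cdot\bar G}\le e^{|a|^2/2}/Q$ for every vector $a$. Taking $a=\bar G$ yields $|\bar G|^2\le2\log(1/Q)$. This proves (6) on the grid. Refining the grid gives (6) by bounded convergence.

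### A.3. The derivative at one

Let $h_H=\mathbb E_1\log(1/Q)$. By Jensen's inequality, $0\le h_H\le\log(1/\mathbb EQ)$. We show that
$$h_H=\tfrac12(1-\alpha\beta)\log H+O(\sqrt{\log H}).\tag{7}$$

*Reduction to a Bessel process.* Let $A=\{X\ge-1\text{ on }[0,H]\}$ and $\mathbb P^*=\mathbb P(\cdot\mid A)$. Under $\mathbb P^*$, the law of $B$ has density $Q/\mathbb EQ$.

Let $\mathbb P^\uparrow$ have density $(1+X_H)\mathbf 1_A$ relative to $\mathbb P$. Under $\mathbb P^\uparrow$, the process $1+X$ is a three-dimensional Bessel process started at $1$. Moreover $B=\rho X+\sigma B''$, where $B''=\sigma B-\rho B'$ is an independent Brownian motion. Also,
$$\mathbb E^*\big(d\mathbb P^\uparrow/d\mathbb P^*\big)^2=\mathbb P(A)\,\mathbb E^\uparrow(1+X_H)=O(1).$$
So the relative entropy of $\mathbb P^\uparrow$ with respect to $\mathbb P^*$ is $O(1)$. By Cauchy–Schwarz and (6), we also have $\mathbb E^\uparrow\log(1/Q)=h_H+O(\sqrt{\log H})$.

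Let $D(H)$ be the relative entropy of the law of $(B_t)_{t\le H}$ under $\mathbb P^\uparrow$, with respect to Wiener measure. The last two estimates give
$$D(H)=\mathbb E^\uparrow\log(Q/\mathbb EQ)+O(1)=\tfrac12\log H-h_H+O(\sqrt{\log H}).$$
It remains to prove that $D(H)=\frac12\alpha\beta\log H+O(1)$.

*Computing $D$.* We use the innovation formula [13, Chapter 7]. Suppose that $dZ=u_t\,dt+dW$, where $W$ is a Brownian motion and $u$ is adapted with $\mathbb E\int u_t^2\,dt<\infty$. Then the relative entropy of the law of $Z$ with respect to Wiener measure is
$$\tfrac12\int\mathbb E\big[\mathbb E(u_t\mid Z_s,\ s\le t)^2\big]\,dt.$$
The same holds conditionally on an initial $\sigma$-field.

Here $u_t=\rho/Y_t$, and $\mathbb EY_t^{-2}\le1/t$ for every starting point. Hence $|D(H)-D(H')|\le\frac12|\log(H/H')|$.

Now start $Y$ at $0$, as in Section 4.1. Let $\mathcal Z=\sigma(Z_t,\ t\le1)$ and $Z^+=(Z_{1+t}-Z_1)_{t\le H}$. By scaling, the integrand above equals $\alpha\beta/t$. So the law of $Z^+$ given $\mathcal Z$ has expected relative entropy $\frac12\alpha\beta\log(1+H)$.

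Given also $Y_1=y$, the process $Z^+$ has a law $\Lambda_y$ that does not depend on $\mathcal Z$. Its relative entropy is $D(H/y^2)$. By the chain rule,
$$\mathbb ED(H/Y_1^2)=\tfrac12\alpha\beta\log(1+H)+\mathcal I,$$
where $\mathcal I\ge0$ is the mutual information of $Y_1$ and $Z^+$ given $\mathcal Z$. The left side is $D(H)+O(1)$, since $\mathbb E|\log Y_1|<\infty$.

For any fixed law $\Lambda$, the quantity $\mathcal I$ is at most the expected relative entropy of $\Lambda_{Y_1}$ with respect to $\Lambda$. Take $\Lambda=\sum_{N\ge1}2^{-N}\Lambda_N$. The increments of the Bessel process started at $y$ have density $y^{-1}(y+X_H)\mathbf 1[\min X>-y]$ relative to Wiener measure. Hence $\Lambda_y\le(N/y)\Lambda_N$ for $N=\lceil y\rceil$. It follows that, uniformly in $H$,
$$\mathcal I\le\mathbb E\log\big(2^{\lceil Y_1\rceil}\lceil Y_1\rceil/Y_1\big)<\infty.$$
This proves (7).

### A.4. The bounds

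Let $\psi(\lambda)=\log\mathbb EQ^\lambda$. Then $\psi'(1)=-h_H$, and (6) reads $\psi''\le-c_\alpha\psi'$. So $e^{c_\alpha\lambda}\psi'(\lambda)$ is nonincreasing. Integrating from $1$ in either direction gives
$$\psi(1+s)\le\psi(1)-h_H\,\frac{1-e^{-c_\alpha s}}{c_\alpha}\qquad(s>-1).$$
By (7), $\zeta(s)\ge\eta(1-e^{-c_\alpha s})/c_\alpha\ge\eta s-Cs^2$ for $-1<s\le1$. Since $\zeta$ is concave and $\zeta(0)=0$, it follows that $\zeta'(0)=\eta$ and $\zeta(s)\le\eta s$. In particular, $\kappa\le\eta$.

For the upper bounds on $\eta$, Jensen's inequality first gives $\beta\ge(\mathbb EY_1^{-1})^2=2/\pi$.

Next, condition on $Z_1$ alone. The pair $(Y_1,Z_1)$ has density $2y_+^2$ relative to a standard Gaussian pair with correlation $\rho$. With $G$ standard normal, this gives
$$\beta\ge2\,\mathbb E\chi(\rho G/\sigma),\qquad\text{where}\quad\chi(u)=\frac{\big(\mathbb E(u+G)_+\big)^2}{\mathbb E\big[(u+G)_+^2\big]}.\tag{8}$$
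For $u>0$ we have $\chi(u)\ge u^2/(1+u^2)$. Bounding the normal density by $(2\pi)^{-1/2}$, we obtain
$$\beta\ge1-\mathbb E\frac1{1+\rho^2G^2/\sigma^2}\ge1-\sqrt{\frac\pi2}\,\frac\sigma\rho.$$
This is the remaining bound on $\eta$. ∎
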